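\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}\newcommand{\CC}{\mathbb C}\newcommand{\KK}{\mathbb K}
\newcommand{\cK}{\mathcal K}\newcommand{\cG}{\mathcal G}\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}\newcommand{\cR}{\mathcal R}
\newcommand{\sx}{\mathsf x}\newcommand{\sd}{\mathsf d}\newcommand{\se}{\mathsf e}
\newcommand{\Err}{\mathsf{Err}}\newcommand{\rd}{\mathrm d}\newcommand{\ind}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

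\title{The Fourier Lottery Beyond Quadratic Activation:\\ Frequency Selection, Waveforms, and Majority Voting\\ in Modular Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neurons trained on modular addition become tuned to a single frequency under many different activations. Existing dynamical explanations use a quadratic activation, or weights so small that only the quadratic Taylor term matters. In that case different frequencies do not interact. We show that frequency selection does not depend on this identity. We take an arbitrary smooth activation, independent Gaussian weights of order one, and small logits. Every frequency then acts on every other. We prove that, as the modulus $p$ grows, each neuron still selects \emph{exactly one} frequency with high probability, after time $(T_*+o(1))\sqrt{p/\log p}$. It then follows a \emph{waveform} on the circle that does not depend on $p$ and carries only harmonics of the selected frequency. The result holds for softplus with any output-weight variance, and for GELU, SiLU and tanh once that variance exceeds a constant. One integral operator determines the onset of the waveform and the phase relation between the layers. For smoothed ReLUs we deduce that a network of polylogarithmic width, trained by neuron-wise normalized gradient flow on the cross-entropy loss, classifies all $p^2$ inputs correctly. The proof replaces exact decoupling by an argument based on affine symmetry and Gaussian isoperimetry.
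\end{abstract}

\tableofcontents

\section{Introduction}

Modular addition is one of the few tasks for which we know what a trained network computes. Each hidden neuron responds to one frequency, the phases of its two layers are locked together, and the neurons vote for the answer \citep{nanda,gromov}. \citet{he26a} explained how this structure arises. Within a neuron, every frequency holds a ``lottery ticket'' given by the initialization. The tickets grow independently, and the best one takes over.

Independent growth is a property of the activation $\sigma(a)=a^2$. The networks in which single-frequency neurons are observed, including those in the main experiments of \citet{he26a}, usually have other activations. For such an activation, the velocity of a Fourier coefficient is a sum of $p-1$ terms, one for each nonzero frequency. For a typical frequency, the other frequencies together contribute as much as its own term. Even the best ticket is ahead of this background by only a logarithmic factor. Three questions follow.
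\begin{enumerate}
\item[({\sf Q1})] \textbf{Frequency Selection:} Does a randomly initialized neuron select one frequency when all frequencies interact?
\item[({\sf Q2})] \textbf{Feature Shape:} What replaces the cosine, and which property of the activation produces the doubled phase?
\item[({\sf Q3})] \textbf{Mechanism:} Do the resulting neurons still vote for the correct sum?
\end{enumerate}

We answer these questions for smooth activations and large primes. For ({\sf Q1}), Theorem~\ref{thm:main} shows that one frequency is selected, starting from i.i.d.\ Gaussian weights with no planted structure. For ({\sf Q2}), the same theorem identifies the trajectory over any fixed distance in weight space. It follows a waveform generated by a leading eigenfunction of the kernel $\sigma''(a+b)$. Convexity of the activation, in the form $\sigma''>0$, forces the doubled phase. An even component is not needed for frequency selection, since the theorem applies to tanh. For ({\sf Q3}), Theorem~\ref{thm:vote} computes the logits for every smoothed ReLU and shows that the spurious peaks stay below the true one.

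Our setting has the following limits. We train on the full table with small logits, so the results concern feature emergence and not grokking. We cover ReLU smoothed at any fixed scale, however small, but not ReLU itself. The statements are asymptotic in $p$, and the error terms in the proof decay only logarithmically.

\subsection{Related Work}

\paragraph{Fourier Features in Modular Addition.}
The task was popularized by \citet{power}. For quadratic networks, Fourier features have been derived from margin maximization \citep{morwani}, from a neuron-wise energy landscape \citep{tian}, and from alternating gradient flows \citep{kunin}. The closest works are \citet{he26a} and its extension to finite groups \citep{he26b}. The lottery picture, the reduction to independent neurons at small logits, and the majority vote come from these papers. Their convergence theorems use the quadratic activation. \citet{wang} allow smooth activations but expand them to second order at small weights. For ReLU, \citet{he26a} compute the gradient at a neuron that already has one frequency, and \citet{swaroop} measures harmonics in trained networks. \citet{memana} shows that, at fixed $p$, alignment fails with positive probability for ReLU and for some smooth activations. This is one reason to seek a high-probability statement as $p\to\infty$. See \S\ref{ap:compare} for further comparison.

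\paragraph{High-Dimensional Training Dynamics.}
Races between directions that are decided by initial overlaps occur in multi-spiked tensor models \citep{bgp} and in wide teacher--student models \citep{ren}. Our equation on the circle is a mean-field limit in the spirit of \citet{mei}, taken over the entries of one neuron. Such a limit alone shows no learning here, because its initial state is stationary and selection takes a time of order $\sqrt{p/\log p}$. Our description of the initial tickets is a variant of known results on periodogram maxima \citep{davis}. Our argument against ties is related to the averaging idea of \citet{wegner}.

\paragraph{Notation.}
The modulus $p$ is a large prime, and
\[
L=\sqrt{\log p},\qquad \epsilon=L/\sqrt p,\qquad \omega_k=2\pi k/p,\qquad e_k[x]=e^{i\omega_kx}.
\]
We write $\EE_x$ for the average over $\ZZ_p$. For a Hilbert-valued function $F$ on $\ZZ_p$, put $F_k=\EE_xF[x]e_{-k}[x]$ and $\|F\|^2=\EE_x|F[x]|^2$. Gradients and adjoints refer to this normalized inner product. The norms $\|\cdot\|_4$ and $\|\cdot\|_\infty$ of a pair are the maxima over its two components. On a complexified space, $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian product. The letters $g,g'$ denote independent standard Gaussians. Constants $c,C>0$ do not depend on $p$.

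\section{Preliminaries}

\paragraph{Two-Layer Neural Network.}
We use the architecture of \citet{he26a} with an output scale $\kappa>0$. Neuron $m$ has weights $w_m=(\theta_m,\xi_m)\in\RR^p\times\RR^p$. The logits and the loss are
\[
f(x,y)[j]=\frac\kappa M\sum_{m=1}^M\xi_m[j]\,\sigma(\theta_m[x]+\theta_m[y]),\qquad
\ell=\EE_{x,y}\Big[\log\sum_je^{f(x,y)[j]}-f(x,y)[x+y]\Big].
\]

\begin{assumption}[Activation and Initialization]\label{as}
We have $\sigma''(a)=\int e^{isa}\mathsf m(\rd s)$ for a nonzero complex measure with $\int(1+|s|)^4|\mathsf m|(\rd s)<\infty$. The initial entries are independent, with $\theta_m[x]\sim N(0,1)$ and $\xi_m[j]\sim N(0,\beta^2)$. One of the following holds:
\begin{enumerate}
\item[(a)] $\sigma''>0$ everywhere, and $\beta>0$ is arbitrary;
\item[(b)] $\beta\ge\beta_0(\sigma)$, where $\beta_0(\sigma)$ is the constant from Lemma~\ref{lem:regular}.
\end{enumerate}
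\end{assumption}
The smoothness condition holds whenever $\sigma''$ is a nonzero Schwartz function. This includes softplus, GELU, SiLU, tanh and the sigmoid. Any fixed input variance can be absorbed into $\sigma$.

\paragraph{Training.}
Let $\mathsf g_m=-(M/\kappa)\nabla_{w_m}\ell$. We study the neuron-wise normalized gradient flow
\begin{equation}\label{eq:train}
\partial_\tau w_m=\frac{\mathsf g_m}{\|\mathsf g_m\|+1/p}.
\end{equation}
\citet{he26a} suggest normalization to keep early neurons from dominating the others. When the softmax is uniform, $\mathsf g_m=\nabla E(w_m)$, where
\[
E(w)=\EE_{x,y}\big[(\xi[x+y]-\EE_j\xi[j])\,\sigma(\theta[x]+\theta[y])\big].
\]
In that limit, normalization changes only the speed at which a neuron traverses the path of the ordinary gradient flow
\begin{equation}\label{eq:gf}
\partial_tw=\nabla E(w).
\end{equation}

\section{Main Results}

\subsection{Waveforms on the Circle}

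The activation enters through the compact self-adjoint operator
\[
(A\chi)(a)=\EE[\sigma''(a+g)\chi(g)]\quad\text{on }L^2(g),\qquad\lambda=\|A\|>0.
\]
Let $\mathcal X$ be the set of complex functions with $\EE|\chi(g)|^2=1$ and $A\bar\chi=\lambda\chi$. It is a finite-dimensional sphere. If $\sigma''>0$, the Perron--Frobenius theorem for positive kernels gives $\mathcal X=\{\pm\chi\}$ with $\chi>0$.

Let $u,u'$ be independent uniform angles. For a pair $W=(\Theta(u,g),Z(u))$ of square-integrable functions, define
\[
\cE(W)=\EE\Big[(Z(u+u')-\EE Z)\,\sigma\big(g+\Theta(u,g)+g'+\Theta(u',g')\big)\Big].
\]
Here $\Theta(u,g)$ is the displacement of an input weight that sits at angle $u$ and started at the value $g$. Each $\chi\in\mathcal X$ gives a unit vector
\[
\se_\chi=\sqrt{2/3}\,\big(\sqrt2\,\Re(\chi(g)e^{iu}),\ \cos u\big).
\]

\begin{proposition}[Waveform]\label{prop:wave}
For each $\chi\in\mathcal X$, the equation $\partial_\tau W=\nabla\cE(W)/\|\nabla\cE(W)\|$ has a unique solution $W^\chi_\tau=(\Theta^\chi_\tau,Z^\chi_\tau)$ on $(0,\infty)$ with $W^\chi_\tau=\tau\se_\chi+O(\tau^2)$ as $\tau\to0$. Moreover:
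\begin{enumerate}
\item[(i)] $W^\chi_\tau$ is bounded and Lipschitz in $(u,g)$, uniformly for bounded $\tau$, and $\|Z^\chi_\tau\|\uparrow\infty$.
\item[(ii)] If $\chi$ is real, then $W^\chi_\tau$ is even in $u$.
\item[(iii)] If $\sigma''$ and $\chi$ are even, then $u\mapsto\EE_g\Theta^\chi_\tau(u,g)$ has only odd harmonics.
\end{enumerate}
\end{proposition}

\subsection{Selection of a Single Frequency}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and fix $\bar\tau,\delta_{\sf tol},N>0$. There is $C_*$ such that the following holds for all large primes $p$, all $M\le p^N$, and all $\kappa\le p^{-C_*}$. Each neuron has a frequency $k_m$, a phase $\phi_m$ and a profile $\chi_m\in\mathcal X$, all functions of its own initialization. With probability at least $1-(\log p)^{-N}$, its trajectory under \eqref{eq:train} satisfies
\begin{align*}
\theta_m(\tau)[x]&=\theta_m(0)[x]+\Theta^{\chi_m}_\tau\big(\omega_{k_m}x+\phi_m,\ \theta_m(0)[x]\big)+\mathsf{err}_1(\tau)[x],\\
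\xi_m(\tau)[j]&=\xi_m(0)[j]+Z^{\chi_m}_\tau\big(\omega_{k_m}j+2\phi_m\big)+\mathsf{err}_2(\tau)[j],
\end{align*}
with $\|\mathsf{err}_1(\tau)\|+\|\mathsf{err}_2(\tau)\|\le\delta_{\sf tol}$ for all $\tau\le\bar\tau$. The pairs $(k_m,\phi_m)$ are independent and uniform on $\ZZ_p^\times\times\frac{2\pi}p\ZZ_p$.
\end{theorem}

The distance $\bar\tau$ is arbitrary, so the theorem is not restricted to a neighborhood of the initialization. By Proposition~\ref{prop:wave}(i), for large $\bar\tau$ almost all the spectral mass of $\xi_m$ lies on harmonics of $k_m$.

If $\sigma''>0$, the sign of $\chi_m$ can be absorbed into $\phi_m$. All neurons then follow one deterministic waveform, and the output phase is twice the input phase at every harmonic, up to the signs of real coefficients. If $-\lambda$ is a simple eigenvalue of $A$ and $\lambda$ is not an eigenvalue, then $\chi$ is imaginary, and the output phase at onset is twice the input phase plus $\pi$. For softplus, the input waveform averaged over $g$ has only odd harmonics, which is the leakage pattern that \citet{he26a} observed for ReLU.

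As an example, let $\sigma$ be ReLU convolved with $N(0,h^2)$. A Gaussian integral gives $\chi(g)\propto e^{-bg^2/2}$ with $b(1+b)h^2=1$. For small $h$, the feature therefore first forms on the input weights of size $O(\sqrt h)$. With the quadratic activation, $\chi$ is constant and all weights take part equally.

\section{Mechanistic Interpretation of the Learned Model}

Call $\sigma$ a \emph{smoothed ReLU} if $\sigma''$ is a positive, even probability density that is nonincreasing on $[0,\infty)$. Softplus at any temperature is an example. Let $\bar\sigma(a)=\EE\sigma(a+g)$ and
\[
\vartheta=\frac1{2\lambda}\,\EE\big[\bar\sigma''(g)\chi(g)^2+\bar\sigma'(g)\chi(g)\chi'(g)\big].
\]

\begin{theorem}[Majority Vote]\label{thm:vote}
Let Assumption~\ref{as} hold with a smoothed ReLU. Then $0<\vartheta\le1/\sqrt2$, and there is $\tau_0>0$ with the following property. Fix $\tau\in(0,\tau_0]$ and $N>4$. Let $\log^4p\le M\le\log^Np$ and $\kappa\le p^{-C_*}$, with $C_*$ large enough. With probability tending to one, uniformly over $x\ne y$ and $j$, the logits at time $\tau$ satisfy
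\[
\frac{f(x,y)[j]}\kappa=\frac{\lambda\sqrt{2/3}}{3}\,\tau^3\Big\{\ind(j=x+y)+\vartheta\,\ind(j=2x)+\vartheta\,\ind(j=2y)+O(\tau)\Big\},
\]
and the network classifies all $p^2$ inputs correctly.
\end{theorem}

Substituting the quadratic activation into the formula for $\vartheta$ gives $1/2$, the height of the spurious peaks found by \citet{he26a}. Thus their flawed indicator persists, with a flaw that depends on the activation. The network has only $p\operatorname{polylog}p$ parameters. Unlike Theorem~\ref{thm:main}, this statement is proved only for small fixed $\tau$.

\section{Training Dynamics for Feature Emergence}

\subsection{Tickets for a General Activation}

Write $\sigma''(a)=\int\cos(sa+2\psi_s)|\mathsf m|(\rd s)$. Let $\mathcal H=L^2((1+|s|)^4|\mathsf m|;\RR^2)$ and
\[
\Phi(a)(s)=(1+|s|)^{-2}\int_0^a\big(\cos(sb+\psi_s),\sin(sb+\psi_s)\big)\rd b.
\]
The first three derivatives of every coordinate of $\Phi$ are bounded by one. Let $Q=\operatorname{diag}(1,-1)$, and let $B$ be the complex-bilinear extension of $\langle\mu,Q\mu'\rangle$. Then $B(\Phi'(a),\Phi'(b))=\sigma''(a+b)$, so
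\[
\sigma(a+b)=B(\Phi(a),\Phi(b))+\sigma(a)+\sigma(b)-\sigma(0).
\]
The last three terms contribute nothing to $E$.

Put $\KK=\mathcal H\oplus\RR$, $\Psi(\theta,\xi)=(\Phi(\theta),\xi)$ and $X[x]=\Psi(w[x])$. The \emph{ticket} of a frequency $k\ne0$ is $X_k=(\mu_k,\xi_k)\in\KK_\CC$. Let $P[x]=\rd\Psi(w[x])$ and $G[x]=P[x]P[x]^*$. We measure $G$ in the Hilbert--Schmidt norm. Then
\begin{equation}\label{eq:grad}
E=\sum_{k\ne0}\bar\xi_kB(\mu_k,\mu_k),\qquad\nabla E=P^*Y,\qquad Y=(Y^\mu,Y^\xi)=\sum_{k\ne0}q(X_k)e_k,
\end{equation}
where $q(\mu,\xi)=(2\xi Q\bar\mu,B(\mu,\mu))$ is the gradient of $\Re\bar\xi B(\mu,\mu)$. Under \eqref{eq:gf},
\begin{equation}\label{eq:coupled}
\partial_tX_k=\sum_{l\ne0}G_{k-l}\,q(X_l).
\end{equation}
For the quadratic activation, $G$ is constant and only the term $l=k$ remains. In general, $G$ has fluctuations of order one.

\subsection{The Lottery}

Let $\bar G$ be the expectation of $G[x]$ at initialization. The \emph{ticket flow} is $\partial_t\sx=V(\sx):=\bar Gq(\sx)$. Denote its blow-up time by $T(\sx)\in(0,\infty]$. This function is lower semicontinuous and homogeneous of degree $-1$. The scaled initial tickets $X_k/\epsilon$ lie near the compact ellipsoid
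\[
\cK=\big\{(\EE[b(g)\Phi(g)],\xi):\ \EE b=0,\ \EE|b|^2+|\xi|^2/\beta^2\le1\big\},
\]
where $b$ and $\xi$ are complex. Let $T_*=\min_\cK T$, and let $\cK_*$ be the set of minimizers.

\begin{theorem}[Lottery]\label{thm:lottery}
Let Assumption~\ref{as} hold and fix $\rho>0$. Under \eqref{eq:gf}, the first time at which $\|w(t)-w(0)\|=\rho$ is $(T_*+o_\PP(1))\sqrt{p/\log p}$. The selected frequency $k$ satisfies $\operatorname{dist}(X_k(0)/\epsilon,\cK_*)=o_\PP(1)$.
\end{theorem}

\paragraph{Roadmap of the Proof.}
In \S\ref{ap:ticket} we show that the optimal tickets blow up along attracting rays, on which the phases are locked. The main step is \S\ref{ap:decouple}, which proves that every ticket follows the ticket flow until one has grown by more than any power of $\log p$. Symmetry and Gaussian isoperimetry place a typical initialization close to another one in which any prescribed error term is small. Comparing the two is delicate, because the leading tickets amplify perturbations. We show that the adjoint vector of the error term is spread out both in space and in frequency, so it is almost orthogonal to the amplified directions.

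In \S\ref{ap:winner} we exclude ties. A small push to the leading ticket turns a near tie into a clear win and changes the Gaussian density by a bounded factor. Many disjoint pushes are available, so near ties are rare. In \S\ref{ap:wave} we match the winner to the waveform, and \S\ref{ap:vote} computes the vote.

\section{Conclusion}

Single-frequency features in modular addition do not depend on the exact decoupling of the quadratic model. For general smooth activations, decoupling emerges as $p\to\infty$, and it lasts long enough for one frequency to win. The activation determines the time constant, the waveform, the phase relation and the height of the spurious peaks. Exact ReLU, incomplete tables and the regime of large logits are not covered by our argument.

\appendix

\section{Analysis of the Ticket Flow}\label{ap:ticket}

\subsection{Attracting Rays}

Define $J\chi=\EE[\chi(g)\Phi'(g)]$, so that $(J^*\mu)(a)=\langle\Phi'(a),\mu\rangle$ for real $\mu$. Extend both maps complex-linearly. Then $A=J^*QJ$ and $\bar G=JJ^*\oplus1$. Put $S=JJ^*Q$.

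Choose an orthonormal basis $\chi_1,\dots,\chi_n$ of the real span of $\mathcal X$, consisting of real $\lambda$-eigenfunctions and imaginary $(-\lambda)$-eigenfunctions. Then $B(J\chi_i,J\chi_j)=\lambda\ind(i=j)$. Write $\mu=\sum_i\zeta_iJ\chi_i+\nu$, where $\nu$ is $B$-orthogonal to every $J\chi_i$. The ticket flow becomes
\begin{equation}\label{eq:ticket}
\dot\zeta=2\lambda\xi\bar\zeta,\qquad\dot\nu=2\xi S\bar\nu,\qquad\dot\xi=\lambda\,\zeta\cdot\zeta+B(\nu,\nu).
\end{equation}
An eigenvector of the compact operator $S$ with nonzero eigenvalue is the image under $J$ of an eigenfunction of $A$. Hence $S$ has spectral radius less than some $\lambda'<\lambda$ on the space of $\nu$'s. Give that space the equivalent Hilbert norm $(\sum_{j\ge0}\lambda'^{-2j}|S^j\nu|^2)^{1/2}$, for which $|S\nu|\le\lambda'|\nu|$. From now on, tickets are measured by $|\sx|^2=|\zeta|^2+|\nu|^2+|\xi|^2$. Orthogonality in this appendix refers to this norm.

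The flow, the norm and $\cK$ are invariant under conjugation and under the \emph{rotations} $(\mu,\xi)\mapsto(e^{i\phi}\mu,e^{2i\phi}\xi)$. Define
\[
\cR=\big\{b(\sqrt2e^{i\phi}\mathsf n,0,e^{2i\phi}):\ b>0,\ \phi\in\RR,\ \mathsf n\in\RR^n,\ |\mathsf n|=1\big\},\qquad\alpha=2\lambda/\sqrt3.
\]
Let $\angle(\sx)$ be the distance from $\sx/|\sx|$ to the unit vectors of $\cR$.

\begin{lemma}\label{lem:ray}
For $\sx\in\cR$, we have $V(\sx)=\alpha|\sx|\sx$ and $\rd V(\sx)=\alpha|\sx|\mathsf M$. Here $\mathsf M\sx=2\sx$, and $\mathsf M$ preserves $\sx^\perp$ and has quadratic form at most one there. There is $\gamma_0>0$ such that, if $|\dot\sx-V(\sx)|\le\varrho|\sx|^2$ and $\angle(\sx)\le\gamma_0$, then
\[
\partial_t|\sx|=(\alpha+O(\angle+\varrho))|\sx|^2,\qquad\partial_t\angle\le|\sx|(-c\angle+C\varrho).
\]
\end{lemma}
\begin{proof}
Linearize \eqref{eq:ticket} at $(\sqrt2\mathsf n,0,1)$ and divide by $2\lambda$. The real and imaginary parts of $(\mathsf n\cdot\zeta,\xi)$ give the blocks
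\[
\begin{pmatrix}1&\sqrt2\\ \sqrt2&0\end{pmatrix},\qquad\begin{pmatrix}-1&\sqrt2\\ \sqrt2&0\end{pmatrix},
\]
with eigenvalues $2,-1$ and $1,-2$. The real and imaginary parts of $\zeta\perp\mathsf n$ give eigenvalues $1$ and $-1$. The $\nu$ block has norm at most $\lambda'/\lambda$. The eigenvalue $2$ is radial. The eigenspace of $1$ is the tangent space of the compact manifold of unit vectors in $\cR$. Thus the linearized velocity of $\sx/|\sx|$, which is $\alpha|\sx|(\mathsf M-1)$, strictly contracts the normal directions. Taylor expansion at the nearest point of the manifold gives both estimates.
\end{proof}

We take $\gamma_0$ small enough that the growth rate in Lemma~\ref{lem:ray} is at least $\alpha/2$ when $\varrho\le\gamma_0$. Call a ticket \emph{regular} if its trajectory enters $\{\angle<\gamma_0\}$. A regular ticket blows up, and $\angle\to0$ as it does.

\subsection{Regularity of the Optimal Tickets}

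\begin{lemma}\label{lem:regular}
There is $\beta_0(\sigma)$ such that, under Assumption~\ref{as}, $T_*<\infty$ and every point of $\cK_*$ is regular.
\end{lemma}
\begin{proof}
By \eqref{eq:ticket}, blow-up requires $\int|\xi|\rd t=\infty$.

\paragraph{Case (a).}
Here $n=1$ and $\chi>0$. For a ticket in $\cK$, put $F(a)=\EE[b(g)\ind(g>a)]$. Then $F\in L^1(\RR)$, $\mu=\int F\Phi'$, $\zeta=\int F\chi$ and $\EE|b|^2=\int|F'|^2/\varphi$, where $\varphi$ is the Gaussian density. The flow lifts to
\[
\dot F(a)=2\xi\varphi(a)\int\sigma''(a+a')\bar F(a')\rd a',\qquad\dot\xi=\iint\sigma''(a+a')F(a)F(a')\rd a\,\rd a'.
\]
The ticket $\sx^+$ with initial data $(|F|,|\xi|)$ also lies in $\cK$. Picard iteration gives $|F|\le F^+$ and $|\xi|\le\xi^+$ throughout its lifetime.

If $F\ne0$, then $\xi^+$ is strictly increasing, so $\int\xi^+=\infty$ over that lifetime. Hence $\zeta^+\to\infty$, $\nu^+/\zeta^+\to0$ and $\rd(\xi^+)^2/\rd(\zeta^+)^2\to1/2$. So $\sx^+$ is regular, and $T_*<\infty$. For the same reason, $\nu/\zeta^+\to0$.

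Now let $\sx\in\cK_*$. Then $T(\sx^+)=T_*$ and $\xi^+\sim1/(2\lambda(T_*-t))$. The ratio $|\zeta|/\zeta^+\le1$ is nonincreasing. Suppose it is ever below one. The equation for $\xi$ then gives $|\xi|\le(1-c)\xi^+$ near $T_*$. It follows that $|\mu|$, and then $|\xi|$, is $O((T_*-t)^{-1+c'})$. This makes $\int|\xi|$ finite, a contradiction. So $|\zeta|=\zeta^+$ throughout. Comparing growth rates forces $\xi=\xi^+\zeta^2/|\zeta|^2$, and $\sx$ is regular.

\paragraph{Case (b).}
Let $\varkappa=\Re(\bar\xi\,\zeta\cdot\zeta)/(|\xi||\zeta|^2)$. From \eqref{eq:ticket} and $|\zeta\cdot\zeta|\ge|\varkappa||\zeta|^2$,
\[
\partial_t\log|\zeta|=2\lambda\varkappa|\xi|,\quad\partial_t|\xi|=\lambda\varkappa|\zeta|^2+O(|\nu|^2),\quad\dot\varkappa\ge4\lambda|\xi|(1-\varkappa^2)-C|\nu|^2/|\xi|.
\]
Also $\partial_t|\nu|\le2\lambda'|\xi||\nu|$. For small $\gamma$, these relations show that
\[
\mathcal S_\gamma=\{\varkappa\ge1-\gamma,\ |\nu|\le\gamma|\zeta|,\ 0<|\zeta|\le2|\xi|\}
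\]
is forward invariant. In this set $|\xi|$ increases, $|\nu|/|\zeta|\to0$, $\varkappa\to1$ and $|\xi|^2/|\zeta|^2\to1/2$. So its points are regular. Integrating the first relation, before and after $|\zeta|$ reaches the starting value of $|\xi|$, gives
\begin{equation}\label{eq:life}
T(\sx)\le\frac{C+\log^+(|\xi|/|\zeta|)}{2\lambda(1-\gamma)|\xi|}\qquad(\sx\in\mathcal S_\gamma).
\end{equation}

Let $\beta\to\infty$ and fix $a\in(\lambda'/\lambda,1)$. Rotate a ticket of $\cK$ so that $\xi(0)\ge0$. Note that $|\mu(0)|\le C$ and $\xi(0)\le\beta$. Let $t_1$ be the first time at which $|\mu|=\beta^a$. For $t\le\min\{t_1,\log\beta/(\lambda\beta)\}$, we have $|\xi-\xi(0)|=o(\beta/\log\beta)$. Therefore
\[
\zeta(t)=e^{2\lambda\xi(0)t}(\Re\zeta(0)+o(1))+O(1),\qquad|\Im\zeta|=o(\beta^a),\qquad|\nu|\le Ce^{2\lambda'\xi(0)t}.
\]
Taking smooth compactly supported $F$ in the formula $\zeta_i=\int F\bar\chi_i$ shows that $\cK$ contains a ticket with $\xi(0)=(1-\gamma)\beta$ and fixed $\Re\zeta(0)\ne0$. This ticket lies in $\mathcal S_\gamma$ at time $t_1=(a+o(1))\log\beta/(2\lambda\xi(0))$. Since $\gamma$ is arbitrary, \eqref{eq:life} gives $T_*\le(1+o(1))\log\beta/(2\lambda\beta)$.

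An optimal ticket has $t_1\le T_*$. The displayed estimates then give $\xi(0)\ge(a-o(1))\beta$ and $|\nu(t_1)|\le\beta^{\lambda'/\lambda+o(1)}$. So this ticket is in $\mathcal S_\gamma$ at time $t_1$ once $\beta$ is large.
\end{proof}

\subsection{Perturbed Tickets}

A continuous path $\sx:[0,t_1]\to\KK_\CC$ is an \emph{$\eta$-path} if
\[
|\sx(t)-\tilde\sx(t)|\le\eta\Big(1+\int_0^t|\sx|^2\Big),\qquad\text{where }\tilde\sx(t)=\sx(0)+\int_0^tV(\sx).
\]
Fix a small $\gamma\ll\gamma_0$. By compactness and Lemmas~\ref{lem:ray} and~\ref{lem:regular}, there is $t_0<T_*$ at which all trajectories from $\cK_*$ have $\angle<\gamma/4$. It can be taken arbitrarily close to $T_*$. Next fix $\delta>0$, small in terms of $\gamma$ and $t_0$. A path is a \emph{contender} if it starts at distance less than $\delta$ from $\cK_*$.

\begin{lemma}\label{lem:path}
There are $K$ and $\delta_0,\delta_1\in(0,\delta/2)$ with the following property for small $\eta$. Let $\sx$ be an $\eta$-path with $t_1\le T_*+\delta_0$ that starts within $\delta_1$ of $\cK$.
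\begin{enumerate}
\item[(i)] If it is not a contender, then $|\sx|\le K$.
\item[(ii)] If it starts within $2\delta$ of $\cK_*$, then $|\sx|\le K$ up to time $t_0$. Afterwards,
\[
\angle(\tilde\sx)\le\gamma,\qquad|\sx-\tilde\sx|\le C\eta|\tilde\sx|,\qquad\partial_t|\tilde\sx|^{-1}=-\alpha+O(\gamma).
\]
\item[(iii)] If it starts within $\delta_1$ of $\cK_*$, then $t_1<T_*+\delta_0$.
\end{enumerate}
In particular, $|\sx(t)|\le C/(t_1-t)$ in every case.
\end{lemma}
\begin{proof}
On the compact set of points of $\cK$ at distance at least $\delta/2$ from $\cK_*$, we have $T\ge T_*+2\delta_0$ for some $\delta_0$. Gronwall's inequality gives (i). It also gives (ii) up to time $t_0$, with $\angle(\tilde\sx(t_0))\le\gamma/2$.

After $t_0$, apply Lemma~\ref{lem:ray} to $\tilde\sx$ for as long as $|\sx-\tilde\sx|\le\sqrt\eta|\tilde\sx|$. It gives the claims about the angle and the growth rate. These imply $1+\int|\sx|^2\le C|\tilde\sx|$, which improves the provisional bound to $C\eta|\tilde\sx|$. For (iii), use Gronwall's inequality up to a time before $T_*$ at which the exact trajectories from $\cK_*$ are much larger than $1/\delta_0$, and then use (ii).
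\end{proof}

The next lemma says that a small head start is decisive.

\begin{lemma}\label{lem:head}
Let $\sx,\hat\sx$ be paths as in Lemma~\ref{lem:path} on the same interval. Suppose $\sx$ is a contender that starts within $2\delta$ of $\sx_*\in\cK_*$. Put $\sd=\hat\sx-\sx$ and $\tilde\sd=\sd(0)+\int(V(\hat\sx)-V(\sx))$. Suppose that
\[
|\sd(0)-\varsigma V(\sx_*)|\le\eta\varsigma,\qquad|\sd-\tilde\sd|\le\eta\Big(\varsigma+\int_0^t(|\sx|+|\hat\sx|)|\sd|\Big).
\]
If $\varsigma,\eta>0$ are small, then $|\sx|\le C\varsigma^{-2}$ on the whole interval.
\end{lemma}
\begin{proof}
The velocity of the exact trajectory from $\sx_*$ solves its linearized equation. By Gronwall's inequality and the choice of $\delta$, the vector $\tilde\sd(t_0)$ has length comparable to $\varsigma$ and makes an angle $O(\gamma)$ with $\tilde\sx(t_0)$.

Let $\sd^\parallel$ be the scalar component of $\tilde\sd$ along $\tilde\sx$, and let $\sd^\perp$ be its orthogonal part. Take a small constant $c_0$ depending only on $\sigma$; we may assume that $\gamma\ll c_0$. While $|\tilde\sd|\le c_0|\tilde\sx|$ and $|\sd-\tilde\sd|\le\gamma|\tilde\sd|$, Lemma~\ref{lem:ray} gives
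\[
\partial_t\sd^\parallel=\alpha|\tilde\sx|\big(2\sd^\parallel+O(c_0|\tilde\sd|)\big),\qquad\partial_t|\sd^\perp|\le\alpha|\tilde\sx|\big(|\sd^\perp|+O(c_0|\tilde\sd|)\big).
\]
So the inequality $|\sd^\perp|\le\sd^\parallel/2$ persists, and $\sd^\parallel\ge c\varsigma|\tilde\sx|^{3/2}$. Also $\varsigma+\int|\sx||\sd|\le C|\tilde\sd|$, so the second provisional bound persists.

Hence, unless the interval ends first, $|\tilde\sd|=c_0|\tilde\sx|$ at a time $t_2$ with $|\tilde\sx(t_2)|\le C\varsigma^{-2}$. At that time $|\tilde\sx+\tilde\sd|\ge(1+c_0/2)|\tilde\sx|$. Both reciprocals then decrease at rate $\alpha+O(\gamma)$, and $|\tilde\sx+\tilde\sd|^{-1}$ stays positive. Thus $|\tilde\sx|^{-1}\ge(c_0/4)|\tilde\sx(t_2)|^{-1}$ on the rest of the interval.
\end{proof}

\section{Approximate Decoupling of Frequencies}\label{ap:decouple}

Here and in \S\ref{ap:winner}, we study \eqref{eq:gf} and identify a trajectory with its initialization. Set
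\[
\eta=L^{-1/2},\qquad R=\epsilon\,e^{(\log L)^2},\qquad\Lambda=e^{(\log L)^3},\qquad\bar t=(T_*+\delta_0)/\epsilon.
\]
Let $r=\max_{k\ne0}|X_k|$, let $t_R$ be the first time at which $r=R$, and let
\[
\Err_k(t)=X_k(t)-X_k(0)-\int_0^tV(X_k).
\]
The derivative of the $k$th ticket is $D_kv=(Pv)_k$. It satisfies
\begin{equation}\label{eq:DD}
D_k^*z=P^*\Re(ze_k),\qquad2D_lD_k^*z=G_{l-k}z+G_{l+k}\bar z.
\end{equation}
For two trajectories $w,\hat w$ and any quantity $F$, write $\Delta F=\hat F-F$. Equation \eqref{eq:grad} and Parseval's identity give
\begin{equation}\label{eq:lip}
\|\Delta Y\|\le C(r+\hat r)\|\Delta w\|,\qquad\|\Delta\nabla E\|\le C(r+\hat r+\|Y\|_\infty)\|\Delta w\|.
\end{equation}

\subsection{Symmetry and Initialization}

For $b\in\ZZ_p^\times$ and $a\in\ZZ_p$, the map
\[
(\theta,\xi)\mapsto\big(\theta[b\,\cdot+a],\ \xi[b\,\cdot+2a]\big)
\]
preserves $E$, the norm and the Gaussian law. It permutes and rotates the tickets. The words \emph{invariant} and \emph{orbit} refer to this action. Two initializations are \emph{neighbors} if $\|\Delta w(0)\|\le30\max(1,\beta)\epsilon$.

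\begin{lemma}[Transfer]\label{lem:transfer}
Let $\cG$ be invariant, and let $\mathcal A\subset\cG$ meet every orbit in $\cG$. The set $\mathcal B$ of points of $\cG$ with no neighbor in $\mathcal A$ has probability at most $p^{-100}$.
\end{lemma}
\begin{proof}
The group has fewer than $p^2$ elements, so $\PP(\mathcal A)\ge p^{-2}\PP(\mathcal B)$. For a standard Gaussian, two sets at Euclidean distance $d$ have product of probabilities at most $e^{-d^2/4}$ \citep{maurey}. Here $d\ge30L$, so $\PP(\mathcal A)\PP(\mathcal B)\le p^{-225}$.
\end{proof}

Let $\Xi=(\Phi''(\theta)-\theta\Phi'(\theta),-\xi/\beta^2)$. Let $\Omega^-$ be the invariant set of initializations with the following properties.
\begin{enumerate}
\item[(I1)] $\|w\|_4\le C$, $\|w\|_\infty\le CL$, and $\sum_{k\ne0}(|X_k|^4+|G_k|^4)\le C/p$. Also $|G_0-\bar G|+|G_k|+|\Xi_k|\le C\epsilon$ for all $k\ne0$.
\item[(I2)] At most $pe^{-\sqrt L}$ tickets have $|X_k|>\eta\epsilon$.
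\item[(I3)] Every $X_k/\epsilon$ is within $\delta_1/2$ of $\cK$, and at least one is within $\delta_1/2$ of $\cK_*$.
\item[(I4)] At most $\sqrt p$ of the $X_k/\epsilon$ are within $2\delta$ of $\cK_*$. No two such frequencies $l\ne\pm k$ satisfy $l=\pm2^jk$ with $|j|\le L$.
\end{enumerate}

\begin{lemma}\label{lem:init}
$\PP(\Omega^-)\ge1-e^{-cL}$.
\end{lemma}
\begin{proof}
We use Bernstein's inequality, which also holds in Hilbert space \citep{pinelis}: if independent centered vectors satisfy $\sum_i\EE|U_i|^j\le j!\,vb^{j-2}/2$ for all $j\ge2$, then $\PP(|\sum_iU_i|\ge t)\le2e^{-t^2/(2v+2bt)}$. Together with Gaussian tail bounds it gives (I1), apart from the sums of fourth powers. Their fourth roots are $C$-Lipschitz in $w$ and have mean $O(p^{-1/4})$, so Gaussian concentration applies. We also get $\PP(|X_k|>\eta\epsilon)\le2e^{-cL}$, and (I2) follows by Markov's inequality.

Let $\Sigma$ be the covariance of $X[x]$. It is trace class, and $\cK$ is the image under $\Sigma^{1/2}$ of the unit ball of the original norm. Fix $z$ with $\langle z,\Sigma z\rangle=1$. For $1\le k<p/2$, the variables $\langle z,X_k\rangle$ are centered and uncorrelated, with variance $1/(2p)$. So
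\begin{equation}\label{eq:tail}
\PP(\langle z,X_k\rangle\ge a\epsilon)\le p^{-a^2+o(1)}.
\end{equation}
Project onto finitely many leading eigenvectors of $\Sigma$. Apply \eqref{eq:tail} with $a$ slightly above one to a finite net of $z$'s, and apply Bernstein's inequality to the remaining part, whose variance is small. With probability $1-p^{-c}$, all $X_k/\epsilon$ then lie in any prescribed neighborhood of $\cK$.

By homogeneity of $T$, a point $\sx_*\in\cK_*$ equals $\Sigma^{1/2}y$ for a unit vector $y\perp\ker\Sigma$. Given $\delta'>0$, choose $z$ as above with $\Sigma^{1/2}z$ within $\delta'$ of $y$. Then $\langle z,\sx_*\rangle\ge1-\delta'$. Every point of $\cK$ with $\langle z,\cdot\rangle\ge1-2\delta'$ is within $C\sqrt{\delta'}$ of $\sx_*$. We now use Proposition~2.1 of \citet{cck}. For a normalized sum of $p$ independent centered vectors in dimension at most $p$, with uniformly sub-Gaussian coordinates and average variances bounded below, it says that the law of the largest coordinate is within $C(\log^7p/p)^{1/6}$ of its Gaussian counterpart in Kolmogorov distance. Here the Gaussian coordinates are independent. So $\max_k\langle z,X_k\rangle\ge(1-\delta')\epsilon$ with probability $1-p^{-c}$, which proves (I3).

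For small $\delta$, finitely many half-spaces $\{\langle z,\cdot\rangle>0.9\}$ cover the $2\delta$-neighborhood of $\cK_*$. One given scaled ticket lies in this neighborhood with probability at most $p^{-0.81+o(1)}$. Applying Bernstein's inequality to $\langle z,X_k\rangle+\langle z',X_l\rangle$ gives the bound $p^{-1.62+o(1)}$ for two given tickets. Markov's inequality and a union bound over $O(pL)$ pairs prove (I4).
\end{proof}

Let $\Omega$ be the set of points within $\|\cdot\|_\infty$-distance $\epsilon/L$ of $\Omega^-$. On $\Omega$, (I1) holds with a larger $C$, (I2) holds with threshold $2\eta\epsilon$, and (I3) holds with $\delta_1$. There are at most $\sqrt p$ contenders.

\subsection{The Bootstrap}

For $t\le\bar t$, let $\cG_t$ be the invariant set of initializations in $\Omega$ such that, for all $s\le t$ and $k\ne0$,
\begin{equation}\label{eq:boot}
r(s)\le R,\qquad\|Y(s)\|_\infty\le K_1\epsilon,\qquad|\Err_k(s)|\le\eta\Big(\epsilon+\int_0^s|X_k|^2\Big).
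\end{equation}

\begin{proposition}[Decoupling]\label{prop:decouple}
For a large constant $K_1$, there is an invariant set $\cN$ with $\PP(\cN)\le p^{-10}$ such that every $w\in\Omega\setminus\cN$ has $t_R<\bar t$ and belongs to $\cG_{t_R}$.
\end{proposition}

Constants may depend on $K_1$ unless we say otherwise. We first record consequences of \eqref{eq:boot}. On $\cG_t$, each $X_k/\epsilon$ is an $\eta$-path in the time $\epsilon s$. Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:r}
r(s)\le\frac C{t-s},\qquad\int_0^t\big(r+(t-s)r^2\big)\rd s\le C(\log L)^2.
\end{equation}
By \eqref{eq:lip}, neighbors in $\cG_t$ therefore satisfy $\|\Delta w(s)\|\le\Lambda\epsilon$.

A ticket that is not a contender satisfies $|X_l(s)|^2\le2|X_l(0)|^2+C\epsilon|X_l(s)-X_l(0)|$. So
\[
\|Y(s)\|\le Cp^{-1/2}+C\epsilon\|w(s)-w(0)\|+Cp^{1/4}R^2.
\]
Since $\|\dot w\|\le C\|Y\|$, Gronwall's inequality gives
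\begin{equation}\label{eq:bulk}
\|Y(s)\|\le C\epsilon/L,\qquad\|w(s)-w(0)\|\le C/L.
\end{equation}
Also $\|w(s)-w(0)\|_\infty\le C$ by \eqref{eq:boot}.

We take union bounds over \emph{grid times} in $p^{-5}\ZZ$. The quantities below are $O(p)$-Lipschitz in time, so passing to other times costs only $O(p^{-4})$.

\subsection{Delocalization of Adjoint Vectors}

Fix a grid time $t$. A \emph{probe} consists of a real field $h$, a set $I$ of frequencies, and a projection $\Pi$. There are two types, each with $|z|\le1$.
\begin{itemize}
\item A \emph{frequency probe} has $h=D_k(t)^*z$, $I=I_k:=\{0,\pm k/2,\pm k,\pm2k\}$, and $\Pi$ equal to the identity.
\item A \emph{site probe} has $h$ equal to the gradient at $w(t)$ of $\langle z,(Y^\mu[x_0],Y^\xi[2x_0])\rangle$, and $I=\{0\}$. Here $\Pi$ deletes the first component at $x_0$ and the second component at $2x_0$.
\end{itemize}
The components of $Y$ are convolutions of components of $X$. So on $\cG_t$ every probe satisfies $\|h\|_4\le C$ and $\|h\|_\infty\le CL$. For neighbors, $\|\Delta h\|\le CL\Lambda\epsilon$.

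Let $\pi$ be the radial retraction onto the ball of radius $K\epsilon$. It changes only contenders. At each time define
\[
Uv=\sum_{l\notin I}\big(\rd q(\pi X_l)D_lv\big)e_l,\qquad\Upsilon v=\big(\langle\Phi''(\theta),Y^\mu\rangle v^\theta,\,0\big),\qquad H=P^*U+\Upsilon.
\]
The operator $H$ is the Hessian of $E$ with the large tickets truncated and the frequencies in $I$ removed. It is symmetric and has norm at most $C\epsilon$. With $d=\lceil L\rceil$, put
\[
v_0(s)=h,\qquad v_{j+1}(s)=\int_s^t\Pi H(s')v_j(s')\rd s',\qquad v=\sum_{j=0}^dv_j.
\]
Then $\|v_j\|\le C^{j+1}/j!$.

\begin{lemma}\label{lem:flat}
There is an invariant set $\cG'_t\subset\cG_t$ with $\PP(\cG_t\setminus\cG'_t)\le p^{-50}$ on which, for every probe and all $s\le t$,
\[
\|v\|_\infty\le p^{o(1)},\qquad\max_{l\notin I}|D_lv|+\|\Pi Uv\|_\infty\le p^{-1/2+o(1)},\qquad\max_{l\notin I}|D_lh|+\max_{l\ne0}|G_l|\le\Lambda^4\epsilon.
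\]
\end{lemma}
\begin{proof}
By Parseval's identity, some $l\ne0$ has $|G_l|\le Cp^{-1/2}$. The group permutes these norms transitively, and they differ by at most $C\Lambda\epsilon$ between neighbors. Lemma~\ref{lem:transfer} gives the bound on $G_l$.

By linearity and integration over the coordinates of $\KK$, it suffices to treat \emph{coordinate probes}. In these, $\langle z,\cdot\rangle$ is replaced by the real part of a unimodular multiple of one coordinate. The coordinate functions of $\Phi$ have a $p^{-2}$-net of size at most $p^7$ in $C^1[-CL,CL]$. All maps applied to $h$ below have norm $O(\sqrt p)$ from $L^2$ to $L^\infty$. So fewer than $p^{40}$ events suffice to control all coordinates, frequencies, sites and times.

Let $A_j=\Lambda^{3j+2}$. We show by induction, after deleting invariant sets of probability at most $p^{-60}$ at each step, that
\begin{equation}\label{eq:ind}
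\|v_j\|_\infty\le A_j,\qquad\|\Delta v_j\|\le A_j\epsilon\quad\text{for surviving neighbors}.
\end{equation}
This holds for $j=0$. Given \eqref{eq:ind}, both $D_lv_j$ and its individual coordinates differ between neighbors by at most $C\Lambda A_j\epsilon$. So does $(Uv_j)[x]$, by the Cauchy--Schwarz inequality in $l$. We claim that each of these quantities is small somewhere on every orbit.

\emph{Frequencies, for a frequency probe.} Translation by $a$ multiplies a coordinate of $X_k$ by $e_k[a]$ or $e_{2k}[a]$. So, as a function of $a$, each real coordinate of $D_lv_j$ is a combination of characters $e_{\pm k'\pm l'}$ with $k'\in\{k,2k\}$ and $l'\in\{l,2l\}$. These characters are nontrivial for $l\notin I_k$. The coordinate therefore has mean zero over translations. It is nonpositive somewhere on the orbit, and nonnegative somewhere.

\emph{Frequencies, for a site probe.} The stabilizer of $x_0$ fixes the probe and permutes the numbers $|D_lv_j|$, $l\ne0$, transitively. By Parseval's identity, one of them is at most $CA_jp^{-1/2}$.

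\emph{Sites.} We have $\|Uv_j\|\le CA_j\epsilon$. For a site probe, the stabilizer is transitive on the undeleted sites of each component. For a frequency probe, translations are transitive on all sites; here we combine the probes with phases $1$ and $i$ in a Euclidean norm. In both cases, the value at a given site is at most $CA_j\epsilon$ somewhere on the orbit.

Lemma~\ref{lem:transfer} now gives, after the deletion,
\begin{equation}\label{eq:flatj}
\max_{l\notin I}|D_lv_j|+\|\Pi Uv_j\|_\infty\le C\Lambda A_j\epsilon.
\end{equation}
Thus $\|v_{j+1}\|_\infty\le C\Lambda A_j$. By \eqref{eq:lip}, the multiplier in $\Upsilon$ changes by at most $C\Lambda^2\epsilon^2$ in $L^2$ between neighbors. Changing the factors of $\Pi Hv_j$ one at a time gives
\[
\|\Delta(\Pi Hv_j)\|\le C\epsilon\|\Delta v_j\|+C\Lambda\epsilon\Big(\|\Pi Uv_j\|_\infty+\max_{l\notin I}|D_lv_j|+\Lambda\epsilon\|v_j\|_\infty\Big)\le C\Lambda^2A_j\epsilon^2.
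\]
Integration over a time $O(1/\epsilon)$ proves \eqref{eq:ind} for $j+1$. Finally, $A_d=\exp(O(L(\log L)^3))=p^{o(1)}$, so we may sum \eqref{eq:ind} and \eqref{eq:flatj} over $j\le d$.
\end{proof}

\subsection{Response to a Change of Initialization}

\begin{lemma}\label{lem:response}
Let $w\in\cG'_t$ and $\hat w\in\cG_t$ be neighbors.
\begin{enumerate}
\item[(i)] For every $k\ne0$,
\[
|\Delta\Err_k(t)|\le\frac CL\Big(\|\Delta w(0)\|+\int_0^t|\Delta Y_k|+\epsilon\int_0^t(t-s)\big(|\Delta Y_{2k}|+|\Delta Y_{k/2}|\big)\rd s\Big)+\epsilon e^{-L}.
\]
\item[(ii)] Suppose $\|\Delta w(0)-D_l(0)^*z'\|\le C\epsilon^2$, with $|z'|\le C\epsilon$ and $l\notin I_k$. Then the term $\|\Delta w(0)\|$ may be omitted in (i), and $|\Delta X_k(0)|\le C\epsilon^2$.
\item[(iii)] $\|\Delta Y(t)\|_\infty\le(C_1+o(1))\epsilon$, where $C_1$ does not depend on $K_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
All operators are computed along $w$.

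\paragraph{Step 1: An Adjoint Identity.}
We have $\dot v=-\Pi H(v-v_d)$ and $\Delta Y_l=\rd q(X_l)\Delta X_l+q(\Delta X_l)$. Since $H$ is symmetric,
\begin{align*}
\partial_s\langle v,\Delta w\rangle={}&\sum_{l\in I\setminus0}\langle D_lv,\Delta Y_l\rangle+\sum_{l\notin I}\big\langle D_lv,\ \rd q(X_l-\pi X_l)\Delta X_l+q(\Delta X_l)\big\rangle\\
&+\langle Uv,\Delta X-P\Delta w\rangle+\big\langle v,\ (\Delta P)^*Y-\Upsilon\Delta w+(\Delta P)^*\Delta Y\big\rangle\\
&+\langle\Pi Hv_d,\Delta w\rangle+\langle(1-\Pi)Hv,\Delta w\rangle.
\end{align*}
There are at most $\sqrt p$ contenders. By Lemma~\ref{lem:flat}, the second sum is therefore at most $p^{-1/2+o(1)}(p^{1/4}R\Lambda\epsilon+\Lambda^2\epsilon^2)=p^{-5/4+o(1)}$. By Taylor's formula and \eqref{eq:lip}, the second line is $p^{-3/2+o(1)}$, apart from the deleted entries of $Uv$. The term with $v_d$ integrates to at most $\Lambda\epsilon C^d/d!=o(\epsilon e^{-L})$.

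For a site probe, the two deleted entries contribute $O(L/p)$ in total, because $\|Uv\|_\infty+\|Hv\|_\infty\le C$ and $\|\Delta w\|_\infty\le CL$. Integrating gives
\begin{equation}\label{eq:adj}
\langle h,\Delta w(t)\rangle=\langle v(0),\Delta w(0)\rangle+\sum_{l\in I\setminus0}\int_0^t\langle D_lv,\Delta Y_l\rangle+\mathsf{rem},
\end{equation}
where $\mathsf{rem}=o(\epsilon e^{-L})$ for a frequency probe and $\mathsf{rem}=O(\epsilon/L)$ for a site probe.

\paragraph{Step 2: Frequency Probes.}
By \eqref{eq:DD} and \eqref{eq:bulk}, the sequence $(D_l(s)h)_l$ is within $C/L$ in $\ell^2$ of a sequence bounded by $C(|G_{l-k}(0)|+|G_{l+k}(0)|)$. Likewise, $(X_l(s))_l$ is within $C/L$ of $(X_l(0))_l$. By (I1) and H\"older's inequality,
\[
\|Uh\|\le C\epsilon/L+C\Big(\sum_{l\ne0}|X_l(0)|^4\Big)^{1/4}\Big(\sum_{l\ne0}|G_l(0)|^4\Big)^{1/4}\le C\epsilon/L.
\]
Here $h$ is bounded, so also $\|\Upsilon h\|\le C\|Y\|\le C\epsilon/L$. Summing the series for $v$ and using $\|\dot w\|\le C\epsilon/L$ gives
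\[
\|v(s)-D_k(s)^*z\|\le C(t-s)\epsilon/L.
\]
By \eqref{eq:DD}, $\sum_{l\in I\setminus0}\langle D_lD_k^*z,\Delta Y_l\rangle=\langle z,G_0\Delta Y_k\rangle+O(\Lambda^4\epsilon R^2)$. Also $|G_0-\bar G|\le C/L$ and $\Delta X_k=D_k\Delta w+O(\Lambda^2\epsilon^2)$. Substituting into \eqref{eq:adj} and maximizing over $z$ proves (i).

In the setting of (ii), $|\langle v(0),\Delta w(0)\rangle|\le C\epsilon|D_lv(0)|+C\epsilon^2=p^{-1+o(1)}$. The bound on $\Delta X_k(0)$ follows from \eqref{eq:DD} and (I1).

\paragraph{Step 3: Site Probes.}
By \eqref{eq:boot}, a ticket that starts below $2\eta\epsilon$ stays below $4\eta\epsilon$. So (I2) and Lemma~\ref{lem:flat} give
\[
\|Uh\|\le C\eta\epsilon+C\epsilon\,(pe^{-\sqrt L})^{1/2}\Lambda^4\epsilon\le C\eta\epsilon.
\]
Also $\|\Upsilon h\|\le C\|Y\|_4\|h\|_4\le C\eta\epsilon$, by interpolation between \eqref{eq:boot} and \eqref{eq:bulk}. Hence $\|v(0)\|\le\|h\|+o(1)$. By \eqref{eq:bulk}, $\|h\|$ is bounded independently of $K_1$. The change in the probed value of $Y$ is $\langle h,\Delta w(t)\rangle+O(L\Lambda^2\epsilon^2)$. So \eqref{eq:adj} proves (iii).
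\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decouple}]
On $\Omega$, each component of $Y(0)[x]$ is $C$-Lipschitz in $w$, and $\|Y(0)\|\le C\epsilon/L$. Lemma~\ref{lem:transfer} gives $\PP(\Omega\setminus\cG_0)\le p^{-50}$ for large $K_1$. We also require $K_1\ge4C_1$.

Fix a grid time $t$. By \eqref{eq:bulk}, every orbit in $\cG_t$ contains a point at which a given component of $Y(t)$ at a given site is $O(\epsilon/L)$. Lemmas~\ref{lem:transfer} and~\ref{lem:response}(iii) give $\|Y(t)\|_\infty\le K_1\epsilon/2$ on $\cG'_t$, outside probability $p^{-90}$.

By Parseval's identity, some $k\ne0$ satisfies
\[
|X_k(t)-X_k(0)|^2+\epsilon\int_0^t|X_k|^2\le C/p.
\]
The group is transitive on frequencies. So, outside probability $p^{-90}$, every $w\in\cG'_t$ has for each $k$ a neighbor $\hat w\in\cG_t$ with $|\widehat{\Err}_k(t)|+\int_0^t|\hat X_k|^2\le C\epsilon/L$. Lemma~\ref{lem:response}(i) and \eqref{eq:r} then give
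\[
|\Err_k(t)|\le\frac{C(\log L)^2}L\Big(\epsilon+\int_0^t|X_k|^2\Big)\le\frac\eta2\Big(\epsilon+\int_0^t|X_k|^2\Big).
\]
Let $\cN$ be the union of the orbits of all these exceptional points, including the sets $\cG_t\setminus\cG'_t$. Outside $\cN$, the last two bounds of \eqref{eq:boot} hold with a factor of two to spare at each grid time. They therefore persist until $\min(t_R,\bar t)$. Finally, (I3) and Lemma~\ref{lem:path}(iii) give $t_R<\bar t$.
\end{proof}

\section{Uniqueness and Growth of the Winner}\label{ap:winner}

In this appendix $w^\circ$ is a reference trajectory, and $\Delta F=F-F^\circ$.

\subsection{Excluding Ties}

\begin{definition}
A point $w\in\Omega\setminus\cN$ is \emph{decided for $k$} if $|X_k(t_R)|=R$ and it has a neighbor $w^\circ\in\Omega\setminus\cN$ such that
\[
t_R^\circ\ge t_R+\epsilon^{-1}L^{-4N-9},\qquad|X_l(t)|\le|X^\circ_l(t)|+K\epsilon\quad(l\ne0,\pm k,\ t\le t_R).
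\]
\end{definition}
By \eqref{eq:r}, the other tickets of a decided point are at most $\epsilon L^C\ll R$. So the sets $\mathcal D_k$ of points decided for $k$, with $1\le k<p/2$, are disjoint.

\begin{lemma}\label{lem:tie}
$\PP(\bigcup_k\mathcal D_k)\ge1-O(L^{-2N-2})$.
\end{lemma}
\begin{proof}
Fix $k$ and a point $\sx_*$ in a finite $\delta$-net of $\cK_*$. Let $\mathsf S_\varsigma$ be the flow of the vector field $w\mapsto2\epsilon D_k^*q(\sx_*)$. This field acts separately on each entry. Put $\varsigma_0=L^{-2N-4}$ and consider $\varsigma\in[\varsigma_0,L^{-2}]$.

\paragraph{Step 1: Cost of a Push.}
Entries move by $O(\varsigma\epsilon)$, so $\mathsf S_\varsigma\Omega^-\subset\Omega$. Along the flow, the logarithm of the Gaussian density times the Jacobian has derivative $2\epsilon p\langle q(\sx_*),\Xi_k\rangle=O(L^2)$. Hence
\begin{equation}\label{eq:density}
\PP(\mathsf S_\varsigma\mathcal A)\ge c\,\PP(\mathcal A)\qquad(\mathcal A\subset\Omega^-).
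\end{equation}

\paragraph{Step 2: A Push Decides the Lottery.}
Let $w^\circ\in\Omega^-\setminus\cN$ satisfy $|X_k^\circ(t^\circ_R)|=R$, with $X^\circ_k(0)/\epsilon$ within $2\delta$ of $\sx_*$. Suppose $w=\mathsf S_\varsigma w^\circ\notin\cN$. We claim that $w\in\mathcal D_k$. We work up to time $\min(t_R,t_R^\circ)$.

Form a graph on the classes $\{\pm l\}$ by joining $l$ to $2l$. Let $u_j(t)$ be the largest $|\Delta X_l(t)|$ among frequencies at graph distance at least $j$ from $k$. Then $u_1\le2R$. For $j\ge1$, Lemma~\ref{lem:response}(ii) gives
\[
u_{j+1}(t)\le C\epsilon e^{-L}+C\int_0^t(r+r^\circ)u_j.
\]
Iterating and using \eqref{eq:r},
\[
u_{j+1}\le C\Lambda\epsilon e^{-L}+2R\,(C(\log L)^2)^j/j!.
\]
So $|\Delta X_l|\le\epsilon e^{-L/2}$ at distances greater than $L$.

Frequency $k$ is a contender of $w^\circ$. By (I4), the tickets at distances between $1$ and $L$ are contenders in neither trajectory, so they stay below $K\epsilon$. Lemma~\ref{lem:response}(i) and Gronwall's inequality bound their differences by $C(\varsigma\epsilon+\int_0^t|\Delta Y_k|)$. Applying Lemma~\ref{lem:response}(i) to $k$ itself now gives
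\[
|\Delta\Err_k(t)|\le\frac CL\Big(\varsigma\epsilon+\int_0^t|\Delta Y_k|\Big).
\]
By \eqref{eq:DD}, $\Delta X_k(0)=\varsigma\epsilon(V(\sx_*)+O(\epsilon))$. Lemma~\ref{lem:head} therefore gives $|X^\circ_k|\le C\epsilon\varsigma_0^{-2}$ on the common interval. By Lemma~\ref{lem:path}(ii), this ticket needs a further time of at least $c\varsigma_0^2/\epsilon$ to reach $R$. This proves the claim.

\paragraph{Step 3: Counting.}
Let $n_0=\lfloor L^{2N+2}\rfloor$. Let $\mathcal F$ be the set of undecided points $w^\circ$ as in Step~2 whose pushes $\mathsf S_{j\varsigma_0}w^\circ$, $1\le j\le n_0$, all avoid $\cN$. The sets $\mathsf S_{j\varsigma_0}\mathcal F$ lie in $\mathcal D_k$. They are disjoint: otherwise one point of $\mathcal F$ would be a push of another, and would be decided. By \eqref{eq:density}, $\PP(\mathcal F)\le C\,\PP(\mathcal D_k)/n_0$.

Sum over $k$ and over the net. The total is $O(1/n_0)$ because the $\mathcal D_k$ are disjoint. By \eqref{eq:density}, the points of $\Omega^-$ with some push in $\cN$ have total probability $O(n_0p^{-9})$. Lemma~\ref{lem:init} and Proposition~\ref{prop:decouple} account for all remaining points.
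\end{proof}

\subsection{Growth to Order One}

Given $k$ and $\phi$, define the sampling map
\[
\iota(\Theta,Z)[x]=\big(\Theta(\omega_kx+\phi,\theta(0)[x]),\ Z(\omega_kx+2\phi)\big).
\]

\begin{lemma}\label{lem:grow}
Let $w$ be decided for $k$, and let $\rho>0$ be small and fixed. There are $\phi$, $\chi\in\mathcal X$ and a time $t_\rho=t_R+O(1/R)$ such that
\[
\|w(t_\rho)-w(0)-\rho\,\iota\se_\chi\|\le C\rho^2+o(1),\qquad\int_0^{t_\rho}\|\dot w\|\le C\rho+o(1).
\]
Moreover, $\int_0^{t_\rho}(r+\|Y\|_\infty)\le C\log p$. The constants do not depend on $\rho$.
\end{lemma}
\begin{proof}
Put $a(t)=\int_0^t\Delta Y_k$ and $y=\Delta w-2D_k^{\circ*}a$. Differentiate, and use $\|Y^\circ\|_\infty\le K_1\epsilon$:
\begin{equation}\label{eq:y}
\|\dot y\|\le C\Big(\sum_{l\ne\pm k}|\Delta Y_l|^2\Big)^{1/2}+C(|\Delta Y_k|+\epsilon)\|\Delta w\|+C\epsilon|a|.
\end{equation}
Up to time $t_R$, this is at most $C(r^\circ+\epsilon)(\|y\|+|a|)$. By \eqref{eq:r} and the gap between $t_R$ and $t^\circ_R$, we have $r^\circ\le\epsilon L^C$, $\int r^\circ\le C\log L$ and $\int|a|\le C(\log L)^2$. Hence $\|y(t_R)\|\le\epsilon L^C$.

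Let $\sx=\bar Ga$. Lemma~\ref{lem:path}(ii) shows that at time $t_R$ we have $|\sx|\sim R$, $\angle(\sx)\le2\gamma$ and $|a|\le C|\sx|$. The bound on $r^\circ$ remains valid for a further time $\frac12\epsilon^{-1}L^{-4N-9}\gg1/R$. We continue within this time for as long as $\sqrt2|\sx|\le\rho$ and
\begin{equation}\label{eq:prov}
|\sx|\ge R/2,\qquad|a|\le C_2|\sx|,\qquad\angle(\sx)\le\gamma_0,\qquad\|y\|\le\eta|\sx|+|\sx|^{3/2}.
\end{equation}
Here $C_2$ is large, and $\rho$ is small in terms of $C_2$.

The field $D_k^{\circ*}a$ is pointwise $O(|a|)$. So Taylor's formula gives
\[
\|\Delta X-2G^\circ\Re(ae_k)\|\le C(|a|^2+\|y\|).
\]
By (I1) and \eqref{eq:bulk}, $|G_0^\circ-\bar G|+(\sum_{l\ne0}|G^\circ_l|^4)^{1/4}\le C/L$. Therefore
\begin{equation}\label{eq:one}
|X_k-\sx|+\Big(\sum_{l\ne0,\pm k}|\Delta X_l|^4\Big)^{1/4}\le C\big(\eta|\sx|+|\sx|^2+\|y\|\big).
\end{equation}
Since $\dot\sx=V(X_k)-V(X^\circ_k)$, Lemma~\ref{lem:ray} gives $\partial_t|\sx|\ge\alpha|\sx|^2/2$ and preserves the first three bounds of \eqref{eq:prov}. Insert $\Delta Y_l=\rd q(X^\circ_l)\Delta X_l+q(\Delta X_l)$ and \eqref{eq:one} into \eqref{eq:y}. This gives $\|\dot y\|\le C(\eta^2|\sx|^2+|\sx|^3)$, and hence
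\[
\|y\|\le C(\eta^2|\sx|+|\sx|^2).
\]
So the last bound of \eqref{eq:prov} is also preserved. We reach $\sqrt2|\sx|=\rho$ at a time $t_\rho=t_R+O(1/R)$.

The relative error in the equation for $\sx$ is now $O(\eta+|\sx|)$. Lemma~\ref{lem:ray} gives $\angle(\sx)\le C(\eta+|\sx|+(R/|\sx|)^c)$. Write $\sx=(\zeta,\nu,\xi)$. The map $J^*$ sends the first component of $q(\sx)$ to $2\lambda\xi\sum_i\bar\zeta_i\chi_i+O(|\xi||\nu|)$ in the supremum norm. Integrating gives $J^*a^\mu=\sum_i\zeta_i\chi_i+O(\rho^2)+o(1)$ at time $t_\rho$. Take $(\phi,\mathsf n)$ from the nearest ray, and put $\chi=\sum_i\mathsf n_i\chi_i$. Since $\|w^\circ(t_\rho)-w(0)\|=o(1)$, we obtain the first claim.

The other claims follow from \eqref{eq:boot}--\eqref{eq:bulk} before $t_R$. Afterwards, use $\|\dot w\|\le C(\epsilon+|\sx|^2)$ and $r+\|Y\|_\infty\le\epsilon L^C+C\|\Delta w\|\le C|\sx|$.
\end{proof}

\section{Proof of Proposition~\ref{prop:wave} and Theorems~\ref{thm:main} and~\ref{thm:lottery}}\label{ap:wave}

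\subsection{Stability near the Initialization}

We treat $\ZZ_p$ and the circle together. For a displacement $W$, let $X^W=\Psi(w(0)+W)-\Psi(w(0))$ and
\[
\mathsf F(W)=\rd\Psi(w(0)+W)^*\sum_{l\ne0}q(X^W_l)e_l,\qquad\mathsf N=\mathsf F/\|\mathsf F\|.
\]
On $\ZZ_p$, put $\se=\iota\se_\chi$. By (I3), $\nabla E(w(0)+W)=\mathsf F(W)+O(\epsilon)$ on bounded sets. On the circle, put $w(0)=(g,0)$, $k=1$ and $\se=\se_\chi$, and include an average over $g$ in each Fourier coefficient. Then $\mathsf F=\nabla\cE$, and all $o(1)$ terms below are zero. In both cases the sum in $\mathsf F$ has supremum norm at most $C\|W\|^2$. So $\mathsf F$ is Lipschitz on bounded sets, uniformly in $p$.

We need the following equidistribution fact. For a fixed bounded function $b$, Hoeffding's inequality shows that all Fourier coefficients of $b(\theta(0)[x])-\EE b(g)$ are at most $p^{-1/3}$, outside probability $e^{-p^c}$. Bounded Lipschitz functions of $(u,g)$ can be approximated, locally uniformly, by finite sums of terms $e^{iju}b(g)$. Applying this also to the coordinates of $X^W$, we get
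\begin{equation}\label{eq:sample}
\|\iota W\|=\|W\|+o(1),\qquad\|\mathsf F(\iota W)-\iota\nabla\cE(W)\|=o(1),\qquad\max_{l\ne0,\pm k}|D_l(0)\se|=o(1).
\end{equation}
These hold uniformly in $k,\phi,\chi$ and in $W$ with given supremum and Lipschitz bounds. For the second estimate we used that $(X_l)\mapsto(q(X_l))$ is Lipschitz from $\ell^\infty$ to $\ell^2$ on bounded subsets of $\ell^2$.

\begin{lemma}\label{lem:stable}
Given $C_3$, there are $\tau_1,C>0$ with the following property. Fix $\rho<\tau_1$. Suppose that $W_1,W_2$ solve $\partial_\tau W=\mathsf N(W)+o(1)$ and that $\|W_i(\rho)-\rho\se\|\le C_3\rho^2$. Then, for $\rho\le\tau\le\tau_1$,
\[
\|W_i(\tau)-\tau\se\|\le C\tau^2,\qquad\|W_1(\tau)-W_2(\tau)\|\le C\rho\tau+o(1).
\]
\end{lemma}
\begin{proof}
Evaluate $D_l$ at $w(0)$. Put $\alpha'=\alpha/\sqrt2$ and $\mathsf H=2D_k^*\,\rd q(D_k\se)D_k$. Up to $o(1)$, the ticket $D_k\se$ lies in $\cR$ and has norm $1/\sqrt2$. Direct substitution gives $2D_k^*q(D_k\se)=\alpha'\se+o(1)$, so $\mathsf H\se=2\alpha'\se+o(1)$. Since $2D_kD_k^*=\bar G+o(1)$, the nonzero eigenvalues of the symmetric operator $\mathsf H$ converge to those of $\rd V$ at this ticket. By Lemma~\ref{lem:ray}, $\mathsf H\le\alpha'+o(1)$ on $\se^\perp$.

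Suppose $\|W_i-\tau\se\|\le b\tau$ with $b$ small, and put $y=W_1-W_2$. Taylor's formula and \eqref{eq:sample} give
\[
X_l^{W_i}=\tau D_l\se\,\ind(l=\pm k)+O((b+\tau)\tau)+o(1),\qquad X_k^{W_1}-X_k^{W_2}=D_ky+O(\tau\|y\|).
\]
Use Parseval's identity for the frequencies $l\ne\pm k$, and the supremum bound for the change in $\rd\Psi$. This gives
\begin{align*}
\mathsf F(W_i)&=\alpha'\tau^2\se+O((b+\tau)\tau^2)+o(1),\\
\mathsf F(W_1)-\mathsf F(W_2)&=\tau\mathsf Hy+O((b+\tau)\tau\|y\|)+o(1).
\end{align*}
To leading order, normalization removes the component along $\se$ and divides by $\alpha'\tau^2$. Hence
\begin{equation}\label{eq:oneside}
\langle\mathsf N(W_1)-\mathsf N(W_2),y\rangle\le\frac{1+C(b+\tau)}\tau\|y\|^2+o(1)\|y\|.
\end{equation}
Compare $W_i$ with the line $\tau\se$, on which $\mathsf N=\se+O(\tau)+o(1)$. The quantity $b=\|W_i-\tau\se\|/\tau$ then satisfies $\dot b\le C(b+\tau)b/\tau+C$. Thus $b\le C\tau$ up to a small time $\tau_1$. Now \eqref{eq:oneside} gives $\partial_\tau\|y\|\le(1/\tau+C)\|y\|+o(1)$, and the second claim follows.
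\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wave}]
By Lemma~\ref{lem:stable}, the solutions started from $\rho\se_\chi$ at time $\rho$ converge on $(0,\tau_1]$ as $\rho\to0$. The same lemma gives uniqueness. The energy increases from zero, and $\cE=\langle Z,\nabla_Z\cE\rangle$. So $\|\nabla\cE\|\ge\cE(W_{\tau_1})/\tau$ for $\tau\ge\tau_1$, and the solution is global.

On bounded time intervals, the approximating solutions satisfy
\[
\|\nabla\cE\|\ge c\tau^2,\qquad\|Y\|_\infty\le C\tau^2,\qquad\sum_{|l|\ge2}|X_l|^2\le C\tau^4.
\]
If $b$ is their Lipschitz constant, then $\|\partial_uY\|_\infty\le C\sum_l|l||X_l|^2\le C\tau^2(1+b)$. Differentiating the equation in $u$ and $g$ gives $\dot b\le C(1+b)$. The velocity is bounded pointwise. These bounds pass to the limit.

In unnormalized time, $\partial_t\|Z\|^2=2\cE$ is positive and increasing. If $\|Z\|$ stayed bounded, the unnormalized time after $\tau_1$ would be finite. The bound $\|\partial_t\Theta\|\le C\|Z\|(1+\|\Theta\|)$ would then make the path length finite, a contradiction. This proves (i).

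For (ii), the symmetry $u\mapsto-u$ preserves $\cE$ and fixes $\se_\chi$. For (iii), the same is true of $(\Theta,Z)\mapsto(-\Theta(u+\pi,-g),Z)$. Both claims follow by uniqueness.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:lottery}]
\textbf{Step 1: The decoupled flow.} By Lemma~\ref{lem:tie}, we may assume that $w$ is decided and that \eqref{eq:sample} holds. Fix a small $\rho$ and apply Lemma~\ref{lem:grow}. Round $\phi$ to a multiple of $2\pi/p$. Parametrize the path after $t_\rho$ by arc length, starting from the value $\rho$.

Both $w-w(0)$ and $\iota W^\chi$ solve $\partial_\tau W=\mathsf N(W)+o(1)$ as long as $\|\mathsf F\|$ is bounded below. Lemma~\ref{lem:stable} keeps them within $C\rho+o(1)$ up to $\tau_1$. On $[\tau_1,\bar\tau+2]$, the norm of $\mathsf F$ is bounded below near $\iota W^\chi$, so Gronwall's inequality gives the same bound with a larger $C$. This part of the path takes unnormalized time $O_\rho(1)$.

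The clock in \eqref{eq:train} is arc length plus $t/p$, and $t/p=o(1)$. The path before $t_\rho$ has length at most $C\rho+o(1)$. Thus the total error is at most $C\rho+o(1)$. Choose $\rho$ to make it less than $\delta_{\sf tol}/2$. Over the whole interval we also have
\begin{equation}\label{eq:total}
\int(r+\|Y\|_\infty)\rd t\le C\log p.
\end{equation}
By Lemma~\ref{lem:path}, the winner is a contender and $t_0\le\epsilon t_R\le T_*+\delta_0$. We may take $T_*-t_0$ and $\delta$ arbitrarily small. Together with \eqref{eq:bulk} and $\|Z^\chi_\tau\|\uparrow\infty$, this proves Theorem~\ref{thm:lottery}.

\textbf{Step 2: The cross-entropy flow.} Outside probability $Me^{-cp}$, all initial neuron norms are bounded. They stay bounded up to $\bar\tau$, because the speed in \eqref{eq:train} is at most one. So all entries are $O(\sqrt p)$, and $\|\mathsf g_m-\nabla E(w_m)\|\le\kappa p^C$.

Run neuron $m$ in its own time $\rd t=\rd\tau/(\|\mathsf g_m\|+1/p)$. By \eqref{eq:lip} and \eqref{eq:total}, it stays within $\kappa p^{C'}\le p^{-2}$ of the decoupled flow when $C_*$ is large. The two clocks then differ by $O(p^{-3/2})$. So the normalized trajectories differ by at most $1/p$.

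\textbf{Step 3: Uniformity.} The group acts freely almost everywhere. Choose $(k,\phi,\chi)$ on a measurable fundamental domain, arbitrarily where the construction fails. Extend the choice by $(k,\phi,\chi)\mapsto(bk,\phi+\omega_ka,\chi)$. This preserves the approximation error. The action on pairs $(k,\phi)$ is transitive, so their law is uniform. Independence across neurons follows from independence of their initializations.
\end{proof}

\section{Proof of Theorem~\ref{thm:vote}}\label{ap:vote}

\paragraph{Step 1: The Constant $\vartheta$.}
Convolution preserves even unimodal functions, and $\chi$ is the normalized limit of $A^j1$. So $\chi$ is even and nonincreasing on $[0,\infty)$. For $h=\bar\sigma$ or $h=\sigma(2\,\cdot)$, Gaussian integration by parts gives
\[
\mathcal I(h):=\EE[h''\chi^2+h'\chi\chi']=\tfrac12\EE\big[\chi^2\big(h''+g(h'-h'(0))\big)\big]>0.
\]
Also $\EE[h'\chi\chi']=\EE[(h'-h'(0))\chi\chi']\le0$. Hence $\mathcal I(\bar\sigma)\le\bar\sigma''(0)=\EE\sigma''(g)$. The density of $\sqrt2g$ is at least $1/\sqrt2$ times that of $g$, so
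\[
\lambda\ge\langle1,A1\rangle=\EE\sigma''(\sqrt2g)\ge\EE\sigma''(g)/\sqrt2.
\]
Thus $0<\vartheta=\mathcal I(\bar\sigma)/(2\lambda)\le1/\sqrt2$.

\paragraph{Step 2: Averaging over Neurons.}
We may take $\chi_m=\chi$ for all $m$. Call an initialization good if its decoupled trajectory satisfies \eqref{eq:total} and the approximation in Theorem~\ref{thm:main}. This event is invariant. Applying the theorem with $N+1$, all neurons are good with probability $1-o(1)$. Their entries are then $O(\log p)$, and they differ from those of the cross-entropy flow by at most $p^{-1/2}$.

Consider the variables $\xi_m[j]\sigma(\theta_m[x]+\theta_m[y])\ind(m\text{ is good})$ for the decoupled flows. They are independent and bounded by $C\log^2p$. By translation invariance, their first absolute moments are $O(1)$. Since $M\ge\log^4p$, Bernstein's inequality puts their average within $o(1)$ of its mean, for all $p^3$ triples at once.

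By invariance, we may compute this mean after averaging over the affine orbit of $(x,y,j)$. The orbit average is Lipschitz in $w$ on bounded sets, because $\sigma$ is Lipschitz. So we may replace $w$ by $w(0)+\iota W_\tau$ at a cost $O(\delta_{\sf tol})$. For fixed $(k,\phi,x,y,j)$, the resulting average is Lipschitz in $w(0)$ on bounded sets. Gaussian concentration and a union bound let us replace it by its expectation with $(k,\phi)$ held fixed. The contribution of $\xi(0)$ then vanishes.

Take $\delta_{\sf tol}=\tau^4$. For $x\ne y$, write $j=x+y+b(x-y)$ with $b\in\ZZ_p$. We obtain
\begin{equation}\label{eq:logit}
\frac{f(x,y)[j]}\kappa=\EE\Big[Z\big((1+b)u+(1-b)u'\big)\,\sigma\big(g+\Theta(u,g)+g'+\Theta(u',g')\big)\Big]+O(\tau^4),
\end{equation}
where $u,u'$ are now independent and uniform on $\frac{2\pi}p\ZZ_p$.

\paragraph{Step 3: Expansion of the Waveform.}
Put $c_1=\sqrt{2/3}$ and $s=\sqrt2c_1\tau$. The harmonics of $Y$ with $|l|\ge2$ have total size $O(\tau^4)$, and $W$ is even in $u$. So $\partial_\tau\Theta=b_\tau(g+\Theta)\cos u+O(\tau^2)$, for a function $b_\tau=\sqrt2c_1\chi+O(\tau)$ in $C^2$. Integration gives, uniformly,
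\[
Z=c_1\tau\cos u+O(\tau^2),\qquad\Theta=\big(s\chi(g)+\tilde b_\tau(g)\big)\cos u+\tfrac12s^2\chi(g)\chi'(g)\cos^2u+O(\tau^3),
\]
where $\tilde b_\tau=O(\tau^2)$. The function $Z$ has mean zero, so $Z(2u)$ is orthogonal to $1$ and to $\cos u$. For both functions $h$ of Step~1, it follows that
\begin{equation}\label{eq:second}
\EE\big[Z(2u)\,h(g+\Theta(u,g))\big]=\tfrac18c_1\tau s^2\,\mathcal I(h)+O(\tau^4).
\end{equation}
Averages over the grid differ from integrals by $O(1/p)$.

After averaging over $g,g'$, the activation in \eqref{eq:logit} equals
\[
\text{const}+\EE_g\bar\sigma(g+\Theta(u,g))+\EE_g\bar\sigma(g+\Theta(u',g))+\lambda s^2\cos u\cos u'+O(\tau^3).
\]
The terms that depend on one angle contribute only for $b=\pm1$, that is, for $j=2x$ and $j=2y$. Their contribution is \eqref{eq:second} with $h=\bar\sigma$. The product term contributes $\frac14c_1\tau s^2\lambda\,\ind(b=0)+O(\tau^4)$. This is the stated formula. Since $\vartheta<1$, the correct label wins for small $\tau$.

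Finally, let $x=y$. If $j\ne2x$, the argument of $Z$ in the orbit average is independent of $u$ up to $O(1/p)$, so the scaled logit is $O(\tau^4)$. If $j=2x$, it is \eqref{eq:second} with $h=\sigma(2\,\cdot)$, which is at least $c\tau^3$. So these inputs are also classified correctly.\qed

\section{Comparison with Existing Results}\label{ap:compare}

\paragraph{The Quadratic Case.}
For $\sigma(a)=a^2$, the operator $A$ has rank one and $\chi=1$. Equation \eqref{eq:coupled} decouples exactly. In polar coordinates, and up to scaling, \eqref{eq:ticket} becomes the magnitude--phase system of \citet{he26a}. In that case $\Err_k=0$, and \S\ref{ap:decouple} and \S\ref{ap:winner} are unnecessary. The quadratic theory gives more at fixed $p$: it identifies the winner exactly and gives almost sure convergence \citep{he26b}. We prove that the winning ticket is asymptotically optimal. We do not claim that it is the exact minimizer of $T(X_k(0))$.

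\paragraph{Small Weights and Small Logits.}
\citet{wang} take small weights, so the activation enters their decoupled model through $\sigma''(0)$. We keep the preactivations of order one and make only the logits small. The whole function $\sigma''$ then matters, through the operator $A$. This is why tanh is covered although $\tanh''(0)=0$.

\paragraph{Counterexamples at Fixed Modulus.}
\citet{memana} asks whether the limiting direction of one neuron, as $t\to\infty$ at fixed $p$, is almost surely a pure Fourier mode. Theorem~\ref{thm:main} addresses a different limit. It allows harmonics, takes $p\to\infty$ at a fixed path length, and has a failure probability that tends to zero. It is consistent with those counterexamples, and it does not settle the almost sure question for softplus.

\end{document}
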